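# The Exact Error Rate of the Median-of-Means Fourier Estimator with Hidden and Exposed Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Median-of-means attention rests on a sup-norm bound for the median of $B$ kernel density estimates, computed on random blocks of $N$ keys at bandwidth $1/R$. The known bound has a stochastic term of order $\sqrt{BR^D\log R/N}$, which is the error of a single block. We determine the true worst-case error up to constants. With $m$ outliers and smoothness $s$, it is
$$R^{-s}+\sqrt{R^D\log R/N}+(B+m)R^D/N$$
when the corrupted positions are chosen without seeing the blocks. An adversary who sees the blocks adds exactly one term, $m^{1/2}B^{1/4}(R^D/N)^{3/4}$. With $B$ proportional to $m$, the estimator is therefore minimax optimal in the first case and polynomially suboptimal in the second. Pooling several partitions removes the extra term. The upper bounds follow from an inequality that holds for every fixed sequence of keys, and they extend to dependent tokens and to the attention output.

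## 1 Introduction

Self-attention can be read as a Nadaraya–Watson estimator whose denominator is a kernel density estimator (KDE) of the keys [14]. Han et al. [4] use this reading to build robust transformers, one of which applies the median-of-means (MoM) principle to Fourier attention. Their main theorem [4, Theorem 1] concerns the MoM estimate $\hat p$ of the key density $p$ on $\mathbb R^D$. If the number of blocks $B$ is at least a fixed multiple, greater than two, of the number of outliers $m$, it gives
$$\|\hat p-p\|_\infty\lesssim R^{-s}+\sqrt{\frac{BR^D\log R}{N}}\tag{1}$$
with probability $1-e^{-cB}$. This guarantee uses in effect only $N/B$ keys. It loses the uncontaminated rate as soon as $m\to\infty$.

In this paper, we replace (1) by matching upper and lower bounds for the same estimator. The price of blocking turns out to be $BR^D/N$ rather than its square root. The price of the outliers depends on whether the adversary sees the blocks before choosing which tokens to corrupt. Our analysis conditions on the tokens and uses the randomness of the blocks, so its central inequality needs no independence, density or smoothness assumption. The same inequality controls the attention output uniformly over queries.

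**Related Work on Median-of-Means Kernel Estimators:** Humbert et al. [6] introduced the MoM-KDE and proved a bound of the form (1) for $s\le1$. They left its minimax optimality for future work. Ben-Hamou and Guyader [1] studied MoM versions of local averaging regression. Lovas and Tukora [11] recently treated the MoM-KDE and the MoM Nadaraya–Watson estimator for $\alpha$-mixing data. These analyses control the median through the error of one block, so they do not capture the averaging that takes place across blocks.

**Other Theoretical Frameworks for Contaminated Data:** For mean estimation, Minsker [12, 13] captured this averaging through the Berry–Esseen theorem, and we borrow that idea. His bounds and those of de Juan and Mazuelas [2] treat each corrupted block as arbitrary. This gives an error of order $\epsilon^{2/3}$ at contamination level $\epsilon$, which is sharp for unbounded outliers [2]. With a bounded kernel, the adversary must also pay for the distance it moves a block, and we obtain the exponents $3/4$ and $1$. Overlapping blocks appear in [9, 13] and in the implementation of [4]. The minimax rate of contaminated density estimation is known from Liu and Gao [10] and Uppal et al. [16], and linear estimators attain it over Hölder classes. We do not claim that rate as new. Our results determine when the MoM estimator attains it and how much it loses otherwise.

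## 2 Median-of-Means Attention from a Finite-Population Perspective

Let $(k_i,v_i)\in\mathbb R^D\times\mathbb R^{D_v}$, $i\in[N]$, be the clean tokens, with $N\ge2$. We write $|\cdot|$ for the maximum norm of a vector. For a kernel $K$ and a radius $R\ge2$, put
$$K_q(x)=K(R(q-x)),\qquad \lambda=\frac{R^D}{N},\qquad \bar p(q)=\lambda\sum_{i}K_q(k_i),\qquad V(q)=\lambda\sum_iK_q(k_i)^2 .$$
Thus $\bar p$ is the ordinary KDE of the clean keys. We use two conditions on the kernel.

- **(K1)** $K$ is Lipschitz and $|K(z)|\le C_K/(1+|z|)$.
- **(K2)** $\int K=1$, $\int(1+|z|)^s|K(z)|\,dz<\infty$, and the moments of $K$ of every order in $[1,s)$ vanish.

The Fourier kernel is $K(z)=A^{-D}\prod_j\phi(\sin z_j/z_j)$, where $A=\int\phi(\sin z/z)\,dz\ne0$. It satisfies (K1) whenever $\phi$ is Lipschitz on $[-1,1]$ and $\phi(0)=0$. The moment conditions of [4] give (K2), with $s$ equal to the exponent of their bias term. For $s=2$, examples are $\phi(t)=t^4$ and the Gaussian kernel.

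The Hölder class $\mathcal P=\mathcal P(s,H)$ consists of the densities on $\mathbb R^D$ with $\|p\|_{C^s}\le H$. This means that the derivatives up to order $\ell=\lceil s\rceil-1$ are bounded by $H$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $H$. The printed statement in [4] omits the normalization $R^D/A^D$ and the smoothness of $p$. Both are needed for (1), and we read it with them. The Lipschitz condition on $\phi$ is our addition.

**Blocks and outliers.** We observe tokens $(\tilde k_i,\tilde v_i)$ that agree with the clean ones outside a set $\mathcal O$ with $|\mathcal O|\le m\le N$. Let $N=BS$. Independently of the clean tokens, draw $d$ independent uniform partitions of $[N]$ into $B$ blocks of size $S$. Denoting the blocks by $I_1,\dots,I_{dB}$, define
$$\hat p(q)=\operatorname*{median}_{b\in[dB]}\ \frac{R^D}{S}\sum_{i\in I_b}K_q(\tilde k_i).\tag{2}$$
For an even number of blocks we use the midpoint median. The estimator of [4, Theorem 1] is the case $d=1$.

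The blocks are *hidden* if $\mathcal O$ and the clean tokens are jointly independent of them. They are *exposed* if $\mathcal O$ may depend on them. In both cases $\mathcal O$ may depend on all clean tokens, and the replacement tokens may depend on everything, including the blocks. In particular, a fixed set of outlier positions followed by a random division is a case of hidden blocks.

Constants $C,c>0$ depend only on $K$ and $D$, and on $s$ and $H$ where these appear. We take $\delta\in(0,1/2]$ and write $L=\log(N/\delta)$.

## 3 Sharp Guarantees for Median-of-Means Kernel Estimators

We first compare $\hat p$ with the clean KDE, then determine its statistical error, and finally turn to attention. The proofs are in the supplementary material.

### 3.1 Arbitrary Sequences of Keys

**Theorem 1.** *Assume (K1) and fix any $k_1,\dots,k_N$. With probability at least $1-\delta$, simultaneously for all $q\in\mathbb R^D$,*
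$$|\hat p(q)-\bar p(q)|\le C\Big[\sqrt{V(q)\lambda L}+(B+m+L)\lambda+\chi\,V(q)^{1/4}m^{1/2}B^{1/4}\lambda^{3/4}\Big].$$
*Here $\chi=0$ if the blocks are hidden or $d\ge m$, and $\chi=1$ otherwise.*

*Remark 1.* The square-root term does not contain $B$, and no relation between $B$ and $m$ is required. Since the keys are arbitrary, uniform bounds on $\bar p$ and $V$ under any model of dependence transfer to $\hat p$.

### 3.2 The Exact Error over Hölder Classes

**Theorem 2.** *Assume (K1), (K2) and $\lambda L\le1$. If the clean keys are i.i.d. with density $p\in\mathcal P$, then with probability at least $1-\delta$,*
$$\|\hat p-p\|_\infty\le C\Big[R^{-s}+\sqrt{\lambda\log(R/\delta)}+(B+m)\lambda+\chi\,m^{1/2}B^{1/4}\lambda^{3/4}\Big].\tag{3}$$
*If instead each $k_i$ has a conditional density $p_i\in\mathcal P$ given $k_1,\dots,k_{i-1}$, then (3) holds for $p=N^{-1}\sum_ip_i$, with the supremum taken over $|q|\le N$.*

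*Remark 2.* Suppose that $B>2m$ and $B\lambda\le1$. At the confidence level $\delta=e^{-cB}$ of (1), the bound (3) replaces the product $B\log R$ by the sum $B+\log R$. At fixed or polynomially small $\delta$, the gain is polynomial, as Section 4 shows.

Every term in (3) is necessary. For $d=1$ and i.i.d. clean keys, let $\mathcal E_{\rm hid}$ be the infimum of all $r$ such that $\mathbb P(\|\hat p-p\|_\infty>r)\le1/4$ for every $p\in\mathcal P$ and every adversary from whom the blocks are hidden. Define $\mathcal E_{\rm exp}$ in the same way for exposed blocks.

**Theorem 3.** *Assume (K1) and (K2). There is a constant $R_0$ such that, whenever $R\ge R_0$ and $(B+m+\log 4N)\lambda\le1$,*
$$\mathcal E_{\rm hid}\asymp R^{-s}+\sqrt{\frac{R^D\log R}{N}}+\frac{(B+m)R^D}{N},\qquad
\mathcal E_{\rm exp}\asymp\mathcal E_{\rm hid}+m^{1/2}B^{1/4}\Big(\frac{R^D}{N}\Big)^{3/4}.$$

*Remark 3.* The last term has a simple origin. One replaced key moves a block estimate by about $u=B\lambda$, while the block estimates have spread $\sqrt u$. To shift the median by $x$, an adversary who sees the blocks moves the roughly $Bx/\sqrt u$ estimates nearest to it, spending about $x/u$ keys on each. Equating the total cost with $m$ gives the stated term.

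### 3.3 Incorporating the Bounds into Self-Attention

A guarantee for the key density does not by itself protect the attention output. The mechanism of [4] returns the output of the block whose density estimate is the median. When that block is selected from the keys alone, one replaced value of nonzero weight in it can move the output arbitrarily far.

We therefore take the median of the outputs, in the spirit of [1, 11]. For $K\ge0$, let $n(q)=\sum_iK_q(k_i)$ be the effective number of tokens attended to. Define
$$h(q)=\frac{\sum_iK_q(k_i)v_i}{n(q)},\qquad \hat h(q)=\operatorname*{median}_{b\in[dB]}\ \frac{\sum_{i\in I_b}K_q(\tilde k_i)\tilde v_i}{\sum_{i\in I_b}K_q(\tilde k_i)},$$
where the median is coordinatewise and $0/0=0$.

**Theorem 4.** *Assume (K1) and $K\ge0$. Fix any clean tokens with $|v_i|\le\Gamma$, and let $L'=\log(ND_v/\delta)$. With probability at least $1-\delta$, for all $q$ with $n(q)>0$,*
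$$|\hat h(q)-h(q)|\le C\Gamma\Big[\sqrt{\frac{L'}{n(q)}}+\frac{B+m+L'}{n(q)}+\Delta(q)\Big]$$
*in each of the following cases.*

- *(a) All $|\tilde v_i|\le\Gamma$, the blocks are hidden or $d\ge m$, and $\Delta(q)=0$.*
- *(b) All $|\tilde v_i|\le\Gamma$, the blocks are exposed, and $\Delta(q)=m^{1/2}B^{1/4}n(q)^{-3/4}$.*
- *(c) The replaced values are unrestricted, the blocks are exposed, $B\ge8m$, and $\Delta(q)=m/\sqrt{Bn(q)}$.*

*Remark 4.* Write $\eta=m/n(q)$ and suppose that it is small. A single-block analysis with $B\asymp m$ gives a contamination term of order $\eta^{1/2}$. Cases (a) and (b) give $\eta$ and $\eta^{3/4}$. In case (c), where ordinary attention has unbounded error, $B\asymp m^{2/3}n(q)^{1/3}$ gives $\eta^{2/3}$, the exponent known for means [2, 13]. The mechanism does not need to know $\Gamma$.

**Limitations.** Our constants depend on $D$. The lower bounds concern the density estimator with $d=1$, and we do not claim that Theorem 4 is sharp. That theorem assumes bounded clean values, whereas [1, 11] allow heavy tails. Pooling $d$ partitions multiplies the computation by $d$.

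## 4 Comparison of Rates

Let $\epsilon=m/N$ and $r_N=(\log N/N)^{s/(2s+D)}$.

**Corollary 1.** *Assume (K1) and (K2). Let $2m<B\le10m$, with $N$ large enough and $\epsilon$ small enough. Over the radii allowed in Theorem 3,*
$$\inf_R\mathcal E_{\rm hid}\asymp r_N+\epsilon^{s/(s+D)},\qquad \inf_R\mathcal E_{\rm exp}\asymp r_N+\epsilon^{3s/(4s+3D)}.$$
*A larger $B$ improves neither order. The first rate is the minimax rate over all estimators, and it is also attained with exposed blocks if $d\ge m$.*

The table compares the guarantees for $B\asymp m$ at a fixed confidence level. Its last column omits logarithmic factors.

| Guarantee | Cost of blocks and outliers | Rate in $\epsilon$ | Outliers tolerated at rate $r_N$ |
|---|---|---|---|
| Bound (1) [4, 6] | $(\epsilon R^D\log R)^{1/2}$ | $(\epsilon\log\frac1\epsilon)^{s/(2s+D)}$ | $O(1)$ |
| Exposed blocks, $d=1$ (sharp) | $(\epsilon R^D)^{3/4}$ | $\epsilon^{3s/(4s+3D)}$ | $N^{2s/(6s+3D)}$ |
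| Hidden blocks, or $d\ge m$ (minimax) | $\epsilon R^D$ | $\epsilon^{s/(s+D)}$ | $N^{s/(2s+D)}$ |

The median also keeps a protection that the ordinary KDE lacks. If $K\ge0$ and $B\ge4m$, at least a quarter of the blocks are uncorrupted and have an estimate of at least $\hat p(q)$. Hence $\hat p\le4\bar p$ everywhere, and outliers cannot create a peak where the clean KDE is negligible. By Corollary 1, with hidden blocks this protection costs nothing in rate.

## 5 Conclusion and Future Work

We have determined the worst-case sup-norm error of the MoM Fourier estimator as a function of the radius, the number of blocks and the number of outliers. The estimator is optimal when its blocks are hidden or sufficiently many partitions are pooled. A single exposed partition admits a strictly stronger attack. It remains open how few partitions suffice to defeat this attack, and how large the effect is in trained transformers.

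---

# Supplementary Material

## A Medians over Random Blocks

Fix $x_1,\dots,x_N\in[-M,M]$ with mean $\bar x$, variance $\varsigma^2$ and mean square $\sigma^2=N^{-1}\sum_ix_i^2$. Let $Z_b$ be their mean over $I_b$. All constants in this section are absolute. We use two published facts.

**Negative association [7].** The $dN$ entries of $d$ independent uniform permutations of $(x_i)$ are negatively associated. Hence the expectation of a product of nonnegative nondecreasing functions of disjoint groups of entries is at most the product of their expectations. The upper-tail inequalities of Hoeffding and Bernstein therefore hold for sums of bounded nondecreasing functions of disjoint groups, as they do under independence.

**Normal approximation [5].** If $\varsigma>0$ and $f=S/N<1$, then
$$\sup_y\Big|\mathbb P\Big(Z_1-\bar x\le y\varsigma\sqrt{(1-f)/S}\Big)-\Phi(y)\Big|\le C\,\frac{N^{-1}\sum_i|x_i-\bar x|^3}{\varsigma^3\sqrt{S(1-f)}},\tag{4}$$
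where $\Phi$ is the standard normal distribution function.

**Lemma 1.** *Let $t\ge1$ and $0\le\theta\le1/8$. With probability at least $1-e^{-t}$, fewer than $(1/2-\theta)dB$ blocks satisfy $Z_b>\bar x+z$, where*
$$z=C\Big[\sigma\sqrt{\frac{t}{dN}}+\frac{M(B+t/d)}{N}+\frac{\sigma\theta}{\sqrt S}\Big].$$

*Proof.* Put $\nu=dB$. We may assume $B\ge2$ and $\varsigma>0$, since otherwise every $Z_b$ equals $\bar x$.

Suppose first that $t>\nu/32$. If the conclusion fails, some $\lceil\nu/4\rceil$ blocks have pooled mean above $\bar x+z$. A fixed collection of that many blocks contains $T\ge dN/4$ entries. By Bernstein's inequality, its pooled mean exceeds $\bar x+\sigma\sqrt{2y/T}+2My/T$ with probability at most $e^{-y}$. Take $y=t+\nu\le33t$ and a union bound over at most $2^\nu$ collections.

Now suppose that $t\le\nu/32$, and put $a=\theta+\sqrt{t/(2\nu)}\le1/4$. By Hoeffding's inequality for the indicators $\mathbf 1\{Z_b>\bar x+z\}$, it suffices to show
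$$\mathbb P(Z_1>\bar x+z)\le1/2-a.\tag{5}$$
Since $f\le1/2$ and $|x_i-\bar x|\le2M$, the right side of (4) is at most $\beta=C_1M/(\varsigma\sqrt S)$. We claim that (5) holds whenever $z\ge16(a+\beta)\varsigma/\sqrt S$.

If $\beta\le1/8$, the claim follows from (4) and the inequality $\Phi(4y)\ge1/2+y$ on $[0,3/8]$, which holds by concavity. If $\beta>1/8$, then $z\ge2\varsigma/\sqrt S$. As $\operatorname{Var}Z_1\le\varsigma^2/S$, Chebyshev's inequality bounds the probability by $1/4\le1/2-a$. Finally,
$$\frac{(a+\beta)\varsigma}{\sqrt S}\le\frac{\sigma\theta}{\sqrt S}+\sigma\sqrt{\frac{t}{2dN}}+\frac{C_1MB}{N}.\qquad\square$$

We next allow the numbers to be corrupted.

**Proposition 1.** *Let $t\ge\max(1,\log N)$, and consider vectors $\tilde x$ that agree with $x$ outside a set $\mathcal O$ of size at most $m$. In each case below, with probability at least $1-e^{-t}$, every allowed $\tilde x$ has more than half of its block means at most*
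$$\bar x+C\Big[\sigma\sqrt{t/N}+M(B+m+t)/N+\Delta\Big].$$

- *(a) All $\tilde x_i\le M$, either $\mathcal O$ is fixed or $d\ge m$, and $\Delta=0$.*
- *(b) All $\tilde x_i\le M$, $\mathcal O$ is arbitrary, and $\Delta=(\sigma Mm)^{1/2}B^{1/4}N^{-3/4}$.*
- *(c) The replacements and $\mathcal O$ are arbitrary, $B\ge8m$, and $\Delta=\sigma m/\sqrt{BN}$.*

*Proof.* (a) For fixed $\mathcal O$, let $x'$ equal $M$ on $\mathcal O$ and $x$ elsewhere. Then $\tilde x\le x'$ coordinatewise. The mean of $x'$ is at most $\bar x+2Mm/N$, and its mean square is at most $\sigma^2+M^2m/N$. Apply Lemma 1 to $x'$ with $\theta=0$, and use $\sqrt{mt}\le m+t$.

If $d\ge m$, do this for each of the at most $N^m$ sets of size $m$, with $t'=t+m\log N$ in place of $t$. Since $t'/d\le2t$, only the constant changes.

(b) We may assume $m\ge1$. For $0<\theta\le1/8$, each partition has at most $\theta B$ blocks containing more than $m/(\theta B)$ corrupted positions. The mean of any other block increases by at most $2Mm/(\theta N)$. On the event of Lemma 1, which does not depend on $\tilde x$, more than half of the corrupted block means are therefore at most $\bar x+z+2Mm/(\theta N)$. Choose
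$$\theta=\min\Big\{\frac18,\Big(\frac{Mm\sqrt S}{N\sigma}\Big)^{1/2}\Big\},$$
with $\theta=1/8$ if $\sigma=0$. Then $\sigma\theta/\sqrt S+Mm/(\theta N)\le2\Delta+8Mm/N$.

(c) At most $dm$ blocks are corrupted. Apply Lemma 1 with $\theta=m/B$. $\square$

## B Uniform Bounds over the Queries

The next lemma reduces the supremum over $\mathbb R^D$ to a finite maximum, without a tail condition on the keys.

**Lemma 2.** *Assume (K1), and let $\mu$ be any probability measure on $\mathbb R^D$. There are at most $CN^{2D+1}$ pairs of functions $g^-\le g^+$, called brackets, with*
$$|g^\pm|\le C,\qquad\int(g^+-g^-)\,d\mu\le C/N,$$
*such that every $K_q$ lies pointwise between the members of some pair.*

*Proof.* By rescaling, take $R=1$. Tile $\mathbb R^D$ by half-open cubes $Q$ of side $N$, and let $Q^*$ be the union of $Q$ and its neighbors. Then $\sum_Q\mu(Q^*)=3^D$.

At most $3^DN$ cubes have $\mu(Q^*)>1/N$. Divide each of them into $N^{2D}$ cells of side $1/N$. For the queries in a cell with center $q_0$, use $g^\pm=K_{q_0}\pm C/N$.

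List the remaining cubes and cut the list into groups, closing a group as soon as its sum of $\mu(Q^*)$ exceeds $1/N$. This gives at most $3^DN+1$ groups, the last possibly infinite, each with sum at most $2/N$. Let $U$ be the union of the sets $Q^*$ in a group. If $q$ lies in a cube of that group and $x\notin U$, then $|q-x|\ge N$. We may therefore use $g^\pm=\pm C_K(\mathbf 1_U+1/N)$. $\square$

**Proof of Theorem 1.** Apply Lemma 2 to the empirical measure of the clean keys. If the blocks are hidden, condition on $\mathcal O$. For every bracket, apply Proposition 1(a) or (b) to $x_i=g^+(k_i)$ and $\tilde x_i=g^+(\tilde k_i)$, and likewise to $-g^-$. With $t=CL$, all these conclusions hold together with probability at least $1-\delta$.

Suppose that $g^-\le K_q\le g^+$. Since $|(g^+)^2-K_q^2|\le C(g^+-g^-)$, the numbers $x_i=g^+(k_i)$ satisfy
$$R^D\bar x\le\bar p(q)+C\lambda,\qquad R^D\sigma^2\le V(q)+C\lambda.$$
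The median is monotone, so
$$\hat p(q)-\bar p(q)\le C\Big[\sqrt{(V(q)+\lambda)\lambda L}+(B+m+L)\lambda+\chi\,(V(q)+\lambda)^{1/4}m^{1/2}B^{1/4}\lambda^{3/4}\Big].$$
The additional $\lambda$ beside $V(q)$ is absorbed by the middle term, because $\sqrt L\le L$ and $m^{1/2}B^{1/4}\le m+B$. The function $-g^-$ gives the same bound for $\bar p(q)-\hat p(q)$. $\square$

**Proof of Theorem 2.** Write $p_R(q)=R^D\int K_q\,p$. Taylor's formula and (K2) give
$$\|p_R-p\|_\infty\le CR^{-s}\qquad(p\in\mathcal P).\tag{6}$$
This also applies in the dependent case, since $\mathcal P$ is convex.

In the i.i.d. case, take the brackets of Lemma 2 for the law of $k_1$. In the dependent case, take $K_{q_0}\pm C/N$ with $q_0$ on a grid of mesh $1/(RN)$ in $[-N,N]^D$. Since $R^D\le N$, both choices give a deterministic family of at most $N^C$ brackets with $\int(g^+-g^-)p\le C/N$. For an endpoint $g$ of a bracket containing some $K_q$,
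$$\sum_i\mathbb E[g(k_i)^2\mid k_1,\dots,k_{i-1}]=N\int g^2p\le N\int K_q^2\,p+C\le C/\lambda .$$

By Freedman's inequality [3], a martingale with increments bounded by $M$ and total conditional variance at most $v$ deviates by at most $C(\sqrt{vt}+Mt)$ with probability at least $1-2e^{-t}$. A union bound over the brackets and $\lambda L\le1$ now give
$$\sup_q|\bar p(q)-p_R(q)|\le C\sqrt{\lambda L}$$
with probability at least $1-\delta/3$. The kernel $K^2$ satisfies (K1) and is integrable. The same argument therefore gives $\sup_qV(q)\le C$ with probability at least $1-\delta/3$.

Apply Theorem 1 conditionally on the keys, with $\delta/3$. Together with (6), this proves (3) with $L$ in place of $\log(R/\delta)$. It remains to observe that
$$\sqrt{\lambda\log N}\le R^{-s}+C\sqrt{\lambda\log R}.\tag{7}$$
Indeed, if $R^{2s+D}\le\sqrt N$, then $\lambda\log N\le R^{-2s}$. Otherwise $\log N\le2(2s+D)\log R$. $\square$

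## C Matching Lower Bounds

**Proof of Theorem 3.** The upper bounds are Theorem 2 with $\delta=1/4$. For the lower bounds, let $\mathcal E_0$ denote the error without outliers, so that $\mathcal E_0\le\mathcal E_{\rm hid}\le\mathcal E_{\rm exp}$. Put
$$u=B\lambda=R^D/S\le1,\qquad w=\sqrt{\lambda\log R}\le1,\qquad\rho=C_2(\sqrt\lambda+u).$$
For a large enough constant $C_2\ge1$, the following pointwise estimate holds.

**(P)** *Let the keys be uncorrupted and i.i.d. with a density $p\le H$, and fix $q$. With probability at least $0.99$, more than half of the block estimates at $q$ are at least $p_R(q)-\rho$, and more than half are at most $p_R(q)+\rho$.*

To see this, note that $\operatorname{Var}\bar p(q)\le C\lambda$ and $\mathbb EV(q)\le C$. Use the inequalities of Chebyshev and Markov, and then apply Lemma 1 to $\pm K_q(k_i)$ with $\theta=0$ and constant $t$.

We fix three objects, independently of $N,B,R$ and $m$.

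- A smooth compactly supported density $p_0$ with $\|p_0\|_{C^s}\le H/2$, equal to its maximum $\kappa>0$ on $[-1,1]^D$. A sufficiently wide dilation of a smooth plateau has these properties.
- A smooth function $\psi$ supported in a cube $(-T_\psi,T_\psi)^D$, with $\int\psi=0$, $\psi(0)=0$ and $\int K(-z)\psi(z)\,dz=1$. Since $K$ is continuous and nonconstant, a multiple of the difference of two narrow bumps away from the origin works.
- A point $z_*$ with $K_*=K(z_*)>0$.

In each step, $a\in(0,1]$ is a sufficiently small constant, and $R_0$ is increased when needed.

*Step 1: the term $B\lambda$.* Choose $T$ with $\int_{|z|>T}|K|\le1/40$, and take $a\le\min\{\kappa,(2T)^{-D}/20\}$. Let $p(x)=\gamma^Dp_0(\gamma x)$, where $\gamma^D\kappa=au$. Since $\gamma\le1$, we have $p\in\mathcal P$. Moreover $p(0)=\|p\|_\infty=au$.

A given block contains a key with $|k_i|\le T/R$ with probability at most $S\,au\,(2T/R)^D\le1/20$. The contribution of all other keys to its estimate at $0$ has expected absolute value at most $au/40$. Hence the block estimate exceeds $au/2$ with probability at most $1/10$.

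By Markov's inequality, this happens for at least half of the blocks with probability at most $1/5$. Thus $\hat p(0)\le p(0)/2$ with probability at least $4/5$, and
$$\mathcal E_0\ge cu.\tag{8}$$

*Step 2: the bias.* The functions $p_\pm=p_0\pm aR^{-s}\psi(R\,\cdot)$ belong to $\mathcal P$. They agree at $0$, while $(p_+)_R(0)-(p_-)_R(0)=2aR^{-s}$. One of them therefore has bias at least $aR^{-s}$ in absolute value at $0$. By (P),
$$\mathcal E_0\ge cR^{-s}-\rho.\tag{9}$$

*Step 3: the stochastic term.* We combine (P) with the standard chi-square argument for a mixture of alternatives. Choose $J=\lfloor R/T_\psi\rfloor^D\ge R^{1/2}$ points $q_j$ such that the functions $\psi(R(\cdot-q_j))$ have disjoint supports in $[-1,1]^D$. For $1\le j\le J$, the functions $p_j=p_0+aw\,\psi(R(\cdot-q_j))$ are densities bounded by $H$, and
$$\int\frac{p_ip_j}{p_0}=1+\mathbf 1\{i=j\}\,\frac{a^2\|\psi\|_2^2\log R}{\kappa N}.$$
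The chi-square divergence of $J^{-1}\sum_jp_j^{\otimes N}$ from $p_0^{\otimes N}$ is thus at most $J^{-1}R^{a^2\|\psi\|_2^2/\kappa}\le R^{-1/4}$. For large $R_0$, their total variation distance is at most $0.1$.

We have $(p_j)_R(q_j)=(p_0)_R(q_j)+aw$. By (P) and (6), the event
$$\|\hat p-p_0\|_\infty\ge aw-CR^{-s}-\rho$$
has probability at least $0.99$ under each $p_j$. It therefore has probability at least $0.89$ under $p_0$, which gives
$$\mathcal E_0\ge cw-CR^{-s}-\rho.\tag{10}$$

Combining (8), (9) and (10) yields $u+R^{-s}+w\le C(\mathcal E_0+\sqrt\lambda)$. Since $\sqrt\lambda=w/\sqrt{\log R}$, the last term is absorbed for large $R_0$. Hence
$$u+R^{-s}+w+\rho\le C\mathcal E_0.\tag{11}$$

*Step 4: the term $m\lambda$.* Let $m\ge1$ and draw the keys from $p_0$. Choose $q$ so far away that $p_0(q)=0$ and $|K_q|\le K_*/(2N)$ on the support of $p_0$. Replace the first $m$ keys by $q-z_*/R$.

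The numbers $x_i=K_q(\tilde k_i)$ are independent of the blocks. They satisfy $R^D\bar x\ge K_*m\lambda/2$ and $R^D\sigma^2\le Cm\lambda\le C$. Lemma 1, applied conditionally to $-x$, gives $\hat p(q)\ge K_*m\lambda/2-C\rho$ with probability at least $0.99$. With (11), we obtain $m\lambda\le C\mathcal E_{\rm hid}$. This completes the hidden case.

*Step 5: exposed blocks.* Put $x=a(m\lambda)^{1/2}u^{1/4}=a\,m^{1/2}B^{1/4}\lambda^{3/4}\le1$. We must show that $x\le C\mathcal E_{\rm exp}$. By (11), we may assume $x>\rho\ge u$. The constants below do not depend on $a$.

Draw the keys from $p_0$, and let $Y_b=u\sum_{i\in I_b}K_0(k_i)$ be the clean block estimates at $q=0$. Their mean is $\mu=(p_0)_R(0)$, with $|\mu|\le C$. Each $Y_b$ is a sum of i.i.d. terms bounded by $Cu$, and
$$\operatorname{Var}Y_b=uR^D\operatorname{Var}K_0(k_1)\ge u\Big(\kappa\int_{|z|\le R}K^2-CR^{-D}\Big)\ge cu.$$
The classical Berry–Esseen theorem and $x\ge u$ give
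$$\mathbb P(|Y_b-\mu|\le x)\le C(x/\sqrt u+\sqrt u)\le Cx/\sqrt u.$$
Call a block *central* if $|Y_b-\mu|\le x$. By Markov's inequality, with probability at least $0.99$ there are at most $CBx/\sqrt u$ central blocks. The adversary acts only on this event.

Let $j=\lceil4x/(K_*u)\rceil\le Cx/u$. For large $R_0$, we have $j\le R^D/u=S$. In each central block, the adversary replaces the $j$ keys with the smallest values of $K_0(k_i)$ by $-z_*/R$. The total number of replacements is at most
$$CBx^2u^{-3/2}=Ca^2m\le m.$$
The average of the removed kernel values is at most the block average, which is $Y_b/R^D\le(|\mu|+1)/R^D\le K_*/2$. Each central estimate therefore increases by at least $juK_*/2\ge2x$.

By (P), with probability at least $0.99$ more than half of the clean estimates are at least $\mu-\rho\ge\mu-x$. After the attack, all of these are at least $\mu+x$. By (6), $\hat p(0)-p_0(0)\ge x-CR^{-s}$ with probability at least $0.98$. Together with (11), this gives $x\le C\mathcal E_{\rm exp}$. $\square$

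**Proof of Corollary 1.** By Theorem 3 and (7), the errors are of order
$$R^{-s}+\sqrt{R^D\log N/N}+(\epsilon R^D)^\alpha,$$
with $\alpha=1$ for hidden blocks and $\alpha=3/4$ for exposed blocks. Balancing the first term against each of the others shows that this is at least $c(r_N+\epsilon^{\alpha s/(s+\alpha D)})$. That order is attained at
$$R=\min\big\{(N/\log N)^{1/(2s+D)},\ \epsilon^{-\alpha/(s+\alpha D)}\big\},$$
which is allowed in Theorem 3 when $N$ is large and $\epsilon$ is small. The expressions in Theorem 3 increase with $B$. The claim for $d\ge m$ follows from Theorem 2.

For completeness, we recall why no estimator improves on the first rate. The lower bound $r_N$ is classical [8, 15]. For the other term, we use a two-point argument as in [10]. Take the densities $p_\pm$ of Step 2 with $R=\epsilon^{-1/(s+D)}$. For small $a$, their total variation distance is at most $\epsilon/10$. Their samples can thus be coupled to differ in at most $m$ positions with probability at least $0.9$, and on that event an adversary can turn one sample into the other. No estimator can then have error below $\|p_+-p_-\|_\infty/2\asymp\epsilon^{s/(s+D)}$ with probability $3/4$ under both densities. $\square$

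## D The Attention Output

**Proof of Theorem 4.** By scaling, take $\Gamma=1$. If the blocks are hidden, condition on $\mathcal O$. We treat the upper deviation of one coordinate and regard the values as scalars. The lower deviation follows by changing their signs.

Take the brackets of Lemma 2 for the empirical measure of the clean keys. For each bracket and each level $y\in N^{-1}\mathbb Z\cap[-1,1]$, define
$$G(k,v)=\max\{g^-(k)(v-y),\ g^+(k)(v-y)\}.$$
If the bracket contains $K_q$, then for all $(k,v)$,
$$0\le G(k,v)-K_q(k)(v-y)\le(g^+(k)-g^-(k))\,|v-y|.$$
Also $|G(k,v)|\le C$ when $|v|\le1$. Since $K_q^2\le CK_q$, the numbers $x_i=G(k_i,v_i)$ satisfy
$$N\bar x\le n(q)(h(q)-y)+C,\qquad N\sigma^2\le C(n(q)+1).$$

Apply the corresponding case of Proposition 1 to $\tilde x_i=G(\tilde k_i,\tilde v_i)$ with $t=CL'$. Take a union bound over brackets, levels, coordinates and signs. Let $r(q)$ denote the bound in the theorem, with a sufficiently large constant. Then, with probability at least $1-\delta$, for every $q$ with $n(q)>0$ and every level $y$, more than half of the blocks satisfy
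$$B\sum_{i\in I_b}K_q(\tilde k_i)(\tilde v_i-y)\le n(q)\big(h(q)+r(q)-y\big).\tag{12}$$
Here the contribution of the $1$ in $n(q)+1$ has been absorbed by $B+m+L'$.

If $h(q)+r(q)<1$, let $y$ be the smallest level strictly above $h(q)+r(q)$. The right side of (12) is then negative. Every block satisfying (12) thus has positive total weight and output below $y$, so $\hat h(q)\le h(q)+r(q)+1/N$. The last term is absorbed because $n(q)\le CN$.

If $h(q)+r(q)\ge1$, it suffices to note that $\hat h(q)\le1$. In cases (a) and (b), every block output lies in $[-1,1]$. In case (c), this holds for the uncorrupted blocks, which form a strict majority. $\square$
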